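# Learning and Unlearning in Diagonal Linear Networks: At Least $d^{5/4-o(1)}$ Saddles on Typical Noisy Gaussian Data at Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal linear networks (DLNs) with small initialization are a standard model of incremental learning, in which coordinates are switched on one after another. With infinite data, each of the $d$ coordinates is switched on at most once. We show that this count fails by a power of $d$ at every finite sample ratio. Consider a two-layer DLN without weight decay, isotropic Gaussian inputs with $n/d\to\delta\in(0,\infty)$, Gaussian label noise, and any fixed target with bounded entries. Send the initialization to zero and then let $d\to\infty$. With high probability, gradient flow visits at least $d^{5/4-o(1)}$ saddles, because coordinates are repeatedly removed and relearned. For each $c>0$, it visits $d^{5/4-c}$ of them while the training error falls by only a vanishing fraction. The excess exponent $1/4$ is the persistence exponent of integrated Brownian motion.

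## 1 INTRODUCTION

Gradient flow from a small initialization often builds a predictor in stages. In DLNs, the stages can be described exactly: as the initialization scale $\alpha$ vanishes, the flow jumps between saddles of the loss, each of which is a least-squares fit on a subset of the coordinates (Berthier, 2023; Pesme and Flammarion, 2023).

Nishiyama and Imaizumi (2025) study this *descent phase* on Gaussian data through dynamical mean-field theory (DMFT). At sample ratio $\delta=\infty$, their equations decouple, and a coordinate that activates settles at once. Their Appendix B.2 carries this description over to finite $\delta$ heuristically, again with one transition time per coordinate. This leads to two questions:

1. At finite $\delta$, is the number of activations on typical data still $O(d)$?
2. What happens to a coordinate after it is activated?

**Contributions.** We answer these questions in their data model, for bounded targets, positive noise and no weight decay, with $\alpha\to0$ taken first.

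- We prove that **the flow visits at least $d^{5/4-o(1)}$ saddles with high probability**, for every finite $\delta$. Nothing is chosen adversarially: the bound holds for every target fixed independently of the data.
- We show that **the excess arises early and without ill-conditioning**. It appears while $O(d/\log d)$ coordinates have been used and their Gram matrix has condition number $1+o(1)$.
- We identify the mechanism. Each new coordinate gives the older ones a small random kick. A coordinate that is kicked to zero then behaves like a **randomly accelerated particle at a wall**, and we follow its returns to the wall down to time scales close to $1/d$.

### 1.1 Related Work

**Saddle-to-Saddle Dynamics.** Pesme and Flammarion (2023) identify the limiting process and bound its number of jumps by $2^d$. They observe that coordinates can deactivate. For noiseless $k$-sparse targets, they prove that there are exactly $k$ jumps under restricted isometry and gap conditions. Berthier (2023) obtains monotone learning for anti-correlated features. The process coincides with the adaptive inverse scale space method of Burger et al. (2013). Recent extensions treat other mirror flows and deeper networks (Berthier and Pillaud-Vivien, 2026; Zhao et al., 2026). For the related Lasso path, Mairal and Yu (2012) construct exponentially long worst-case instances. We know of no published superlinear lower bound on the number of saddles for typical random data.

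**Integrated Brownian Motion.** The persistence exponent $1/4$ is due to Goldman (1971), Sinai (1992), and Isozaki and Watanabe (1994); see Aurzada and Simon (2015). The reflected process in Section 3 is the one from which Bertoin (2007) builds a Langevin process with an inelastic boundary. He shows that its contact times have dimension $1/4$. Our task is to transfer this exponent to a deterministic system of $d$ interacting coordinates.

## 2 PRELIMINARIES

### 2.1 Notation

The columns of $X$ are $x_1,\dots,x_d$. For a set $A$, $P_A$ projects onto the span of $X_A$, $P_A^\perp=I-P_A$, and $X_A^+=(X_A^\top X_A)^{-1}X_A^\top$.

We write $f\prec g$, $g\succ f$ or $f=O_\prec(g)$ when $|f|\le d^{o(1)}g$, uniformly in all indices. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* if it fails with probability $d^{-\omega(1)}$. Constants $c,C$ do not depend on $d$.

### 2.2 Setup

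**Data Model.** The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathsf N(0,1/d)$ entries, and $n/d\to\delta\in(0,\infty)$. The labels are $y=Xw^*+\xi$, with independent noise $\xi\sim\mathsf N(0,\sigma^2I_n)$ and fixed $\sigma>0$. The target is deterministic, with $\sup_d\|w^*\|_\infty<\infty$.

**Training Algorithm.** The predictor is $\frac12(w_+^2-w_-^2)$, with entrywise squares. It is trained by gradient flow on the unregularized square loss, from $w_+=w_-=\alpha\mathbf 1$.

**Vanishing Initialization.** We use Algorithm 1 and the main theorem of Pesme and Flammarion (2023), which apply almost surely here. Speed up time by a constant multiple of $\log(1/\alpha)$. As $\alpha\to0$, the predictor converges, away from finitely many jump times, to the right-continuous step function $w(t)$ given by

$$r=y-Xw,\qquad \nu(t)=\int_0^t r(s)\,ds,\qquad \theta=X^\top\nu\in[-1,1]^d,$$

$$w(t)=\arg\min\{\|y-Xv\|:\ v_i=0\text{ if }|\theta_i(t)|<1,\ \ \theta_i(t)v_i\ge0\text{ for all }i\}.$$

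A jump occurs exactly when some $\theta_i$ hits one of the *walls* $\pm1$ with nonzero speed. The loss strictly decreases at each jump, and every value of $w$ except the last is a saddle.

Coordinate $i$ is *active* when $w_i\neq0$. It *arrives* when it first hits a wall. After that, it *exits* when it becomes inactive and *re-enters* when it becomes active again.

### 2.3 Main Result

**Theorem 1.** *In the setting of Section 2.2, fix $a\in(0,1/10)$. With high probability there is a time $T$ such that, during $[0,T]$:*

1. *at most $Cd/\log d$ coordinates are ever active, and their columns have condition number $1+o(1)$;*
2. *the training error stays above $1-C\log\log d/\log d$ times its initial value;*
3. *at least $d^{5/4-2a}$ distinct jumps involve a re-entry.*

*In particular, the process visits at least $d^{5/4-o(1)}$ saddles, and some coordinate is relearned at least $d^{1/4-o(1)}$ times.*

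## 3 THE EFFECTIVE PROCESS AND ITS TIMESCALES

Let $\beta$ be a standard Brownian motion. Consider a particle with velocity $\tilde U$ toward a wall and distance $\tilde D\ge0$ from it:

$$\tilde U(t)=U_0+\beta(t),\qquad \tilde D(t)=D_0-\int_0^t\tilde U(s)\,ds+\tilde L(t).\tag{1}$$

Here $\tilde L$ is the least nondecreasing function with $\tilde L(0)=0$ that keeps $\tilde D\ge0$. Times at which $\tilde L$ grows correspond to the coordinate being active. Put
$$\mathrm{Box}(h)=\{(D,U):D\le h^{3/2},\ |U|\le h^{1/2}\}.$$

**Lemma 2.** *For $0<h\le t$, the probability that $(\tilde D(t),\tilde U(t))\in\mathrm{Box}(h)$ is at most $C(h/t)^{3/4}$. It is at least $c(h/t)^{3/4}$ if $(D_0,U_0)\in\mathrm{Box}(4t)$.*

Thus a particle that starts at rest at the wall comes back near this state in about $R^{1/4}$ out of $R$ equal subintervals of time. Arrivals are about $1/d$ apart, which suggests $d^{1/4}$ returns.

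**Sketch of Proof.** The main difficulty is that re-entries also kick the other coordinates, and these kicks carry no fresh randomness.

1. We reveal each column only when it arrives, and show that it is then nearly Gaussian (Appendix A).
2. We separate the resulting noise from the feedback of exits and re-entries (Appendix B).
3. We stop when about $d^{1-a}$ coordinates have exited, so that the total feedback is polynomially small (Appendix C).
4. We refine time through boundedly many scales. At each scale, the feedback is negligible for most relevant coordinates in a constant fraction of the windows, and Lemma 2 applies there (Appendix D).

## 4 DISCUSSION

The count of one activation per coordinate cannot be extended from $\delta=\infty$ to any finite $\delta$, even up to a factor $d^{1/4-c}$. The same lower bound applies to the number of iterations of any method that follows the path jump by jump.

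Our theorem takes $\alpha\to0$ before $d\to\infty$. It is therefore consistent with the DMFT theorem of Nishiyama and Imaizumi (2025), which fixes $\alpha$ and the time horizon. We prove no matching upper bound, and we do not treat noiseless labels or weight decay.

## A THE LAW OF AN ARRIVING COLUMN

### A.1 Normalization and Stopping

Rescaling $X$ and $y$ only rescales $w$ and time. We therefore take $x_j\sim\mathsf N(0,I_n/n)$ and $\sigma^2+\|w^*\|^2/n=1$. Set

$$\varepsilon=d^{-a},\quad \eta=d^{-a/7},\quad p=\frac1{2a\log d},\quad m=\lfloor pn\rfloor,\quad m_1=\Big\lceil \frac m{\log\log d}\Big\rceil,\quad u=\sqrt{2\log(1/p)}.$$

Relabel the coordinates by their arrival times $t_1<t_2<\cdots$, and flip signs so that $\theta_l(t_l)=1$. Let $F(t)$ be the set that has arrived by time $t$, and $B(t)$ the set that has exited at least once. Define

$$\rho=1-|F|/n,\qquad g=X_F^\top r,\qquad U=w+g/\rho,$$

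with zero entries outside $F$. Optimality gives $w_ig_i=0$, and $\theta_ig_i\le0$ at a wall. Hence **$U_i$ weakly changes sign at every exit**.

If only one coordinate hits a wall at a jump, it becomes active. Indeed, the other coordinates at the walls had $g_i=0$, so they cannot lower the loss by themselves. This applies a.s. to arrivals, whose times have conditional densities.

W.h.p., $\|X\|\le C$, $\|y\|^2=n+O(n^{2/3})$, and for all sets $A$ with $|A|\le m$,

$$\|X_A^\top X_A-I\|=o(1),\qquad \|P_Ay\|^2\le(|A|+o(m))u^2.\tag{2}$$

The first bound in (2) is the usual restricted isometry estimate. For the second, put $\bar u=u+\sqrt u$ and use
$$\|X_A^\top y\|^2\le|A|\bar u^2+\sum_j((x_j\cdot y)^2-\bar u^2)_+.$$
Given $y$, each $x_j\cdot y$ is Gaussian with bounded mean and variance at most $\|y\|^2/n$. So the sum has mean $o(m)$.

Let $\mathcal F_t$ record $y$ and the columns that have arrived, with their original indices. It also records the coupling variables introduced below, which are sampled from these data and independent randomness. Let $T$ be the first time at which one of the following holds:

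- **(T1)** $|F(t)|=m$.
- **(T2)** $t=1/(u-\sqrt u)$.
- **(T3)** There have been $d^2$ jumps.
- **(T4)** $\sum_{i\in B(t)}(1+U_i(t)^2)>d^{1-a/2}$.
- **(T5)** The revealed data violate (2) or the bound on $\|y\|$.

Parts 1 and 2 of Theorem 1 follow from (2). Every jump activates some coordinate, so part 3 holds if (T3) causes the stop.

All estimates below concern times before $T$. W.o.p. nothing arrives before time $1/\log d$, so we assume $1/t\le\log d$ at arrivals. In martingale inequalities, we truncate increments on events of probability $d^{-\omega(1)}$.

### A.2 Hidden Columns

Put $y'=y-X_Fw_F^*$ and
$$\mathcal K_t=\{x:|x\cdot\nu(s)|<1\text{ for all }s\le t\}.$$
This is a symmetric polyhedron. For $x\sim\mathsf N(0,I/n)$ we have $\mathbb E\sup_s|x\cdot\nu(s)|\le2t$, so $\mathcal K_t/2$ has Gaussian measure $1-o(1)$.

Let $\mathcal C_t$ be the absolutely convex hull of $y'$ and $\{r(s):s\le t\}$. Its elements have norm at most $C\sqrt n$.

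**Lemma A.1.** *Given $\mathcal F_t$, a column $x_j$ with $j\notin F$ has law $\mathsf N(\mu_j,I/n)$, restricted to $\mathcal K_t$ and reweighted by $e^{-\varphi_j}$, where*
$$0\le\varphi_j(x)\le C\|x\|^2,\qquad\|\nabla\varphi_j(x)\|\le C\|x\|,\qquad n\mu_j\in C\mathcal C_t.$$
*For every $\mathcal F_t$-measurable $q$, w.o.p. $n\mu_j\cdot q=w_j^*\,\xi\cdot q/\sigma^2+O_\prec(\|q\|)$.*

*Proof.* The joint law of the hidden columns is a product of Gaussians restricted to $\mathcal K_t$, reweighted by $\exp(-\|y'-\sum_{l\notin F} w_l^*x_l\|^2/2\sigma^2)$. Integrating out $l\ne j$ leaves a weight $\exp(-\Psi(y'-w_j^*x_j))$. Here $e^{-\Psi}$ is a log-concave law convolved with $\mathsf N(0,\sigma^2I)$, so $0\preceq\nabla^2\Psi\preceq\sigma^{-2}I$. Taylor expansion gives the stated form, with $\mu_j=w_j^*\vartheta/n$ and $\vartheta=\nabla\Psi(y')$.

To locate $\vartheta$, let $l$ range over the other hidden indices. For independent Gaussian $x_l$, put
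$$Z(h)=\mathbb E\Big[e^{-\|y'-\sum_l w_l^*x_l\|^2/2\sigma^2}\prod_l\mathbf 1\{x_l\in h\mathcal K_t\}\Big].$$
By Prékopa's theorem, $Z$ is log-concave. Also $Z\le1$, and Jensen's inequality gives $Z(1/2)\ge e^{-Cn}$. Thus $Z'(1)/Z(1)\le Cn$.

Under the law with normalizer $Z(1)$, the vector $y'-\sum w_l^*x_l$ has mean $\sigma^2\vartheta$. The divergence theorem gives
$$n\,\mathbb Ex_l=w_l^*\vartheta+\sum_s\pi_{l,s}\nu(s),\qquad\sum_{l,s}|\pi_{l,s}|\le Z'(1)/Z(1),$$
where $s$ indexes the facets of $\mathcal K_t$. Therefore
$$\Big(\sigma^2+\frac1n\sum_l w_l^{*2}\Big)\vartheta=y'-\frac1n\sum_{l,s}w_l^*\pi_{l,s}\nu(s)\in C\mathcal C_t.$$

Finally, $\mathbb E[\xi\mid\mathcal F_t]=\sigma^2\,\mathbb E[\nabla\Psi(y'-w_j^*x_j)\mid\mathcal F_t]$ is within distance $C$ of $\sigma^2\vartheta$. The conditional law of $\xi$ is $\sigma^{-2}$-strongly log-concave, so its linear functionals are sub-Gaussian. ∎

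### A.3 Arrivals

**Lemma A.2.** *Condition on $\mathcal F_{t-}$ and on an arrival at time $t$, with signed column $x$. Evaluate $r,F,\mathcal C_t$ just before $t$. The following hold for measurable $q$ and $A\subset F$.*

*(a) $q\cdot x$ has sub-Gaussian norm $O_\prec(\|q\|/\sqrt n)$. W.o.p., $\|P_A^\perp x\|^2=1-|A|/n+O_\prec(n^{-1/2})$.*

*(b) If $\|q\|\le C\sqrt n$, then*
$$\mathbb E[(q\cdot x)x]=\frac qn+\frac v{nt^2}+e,\qquad v\in C\mathcal C_t,\quad\|e\|\prec\varepsilon n^{-1/2}.$$

*(c) There is a coupling with independent variables $u^\circ$ and $z\sim\mathsf N(0,I/n)$ such that $x\cdot r=u^\circ$ and $\|x-z\|\prec n^{-1/2}$, except with probability $O_\prec(\varepsilon)$.*

*The law of $u^\circ$ is a mixture of Gaussians, each reweighted by the positive part. These Gaussians have mean $(1+o(1))/t$ and variance at most $(|F|+o(m))u^2/n$. The law of $x\cdot r$ has density at most $C$ relative to that of $u^\circ$.*

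*Proof.* Fix the arriving index and sign, and write $\mu=\pm\mu_j$. Conditioning $\mathsf N(\mu,I/n)$ on $x\cdot\nu=1$ gives the Gaussian
$$x=\bar\mu+P_\nu^\perp z_0,\qquad\bar\mu=\nu/\|\nu\|^2+P_\nu^\perp\mu,\qquad z_0\sim\mathsf N(0,I/n).\tag{3}$$
Call (3), reweighted by the crossing speed $(x\cdot r)_+$, the *reference law*. The true law carries two more weights: $e^{-\varphi_j}$, and the indicator that no wall was hit earlier.

The function $\varphi_j$ concentrates within $O_\prec(n^{-1/2})$ of a constant. The constant is the same under $\mathsf N(\mu,I/n)$ and under the reference law.

Next consider the indicator. By (2), every $r(s)$ is within $C u\sqrt{pn}$ of $y$. Hence under (3), $x\cdot r(s)$ has mean $(1+o(1))/t\ge(1-o(1))u$, uniformly in $s<t$. By (T4), $r(s)$ is within $Cd^{1/2-a/4}$ of $P^\perp_{F(s)}y$. Since $\nu/t$ is an average of the $r(s')$,
$$n\operatorname{Var}(x\cdot r(s))\le\max_{s'}\|r(s)-r(s')\|^2\le(|F|+o(m))u^2.$$

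The expected maximum of the centered process is $o(u)$. To see this, apply Doob's inequality to $z_0\cdot P_{F(s)}y$, and a union bound to the at most $d^2$ remainders. The Borell–TIS inequality now gives
$$\mathbb P\big(\min_{s<t}x\cdot r(s)\le0\big)\le e^{-(1-o(1))/2p}\prec\varepsilon.$$
Outside this event, $x\cdot\nu(s)$ increases from $0$ to $1$, so there is no earlier hit.

Thus the true law has bounded density relative to the reference law, and their total variation distance is $O_\prec(\varepsilon)$. The reference law has density bounded in $L^2$ relative to (3), and $\|\bar\mu\|\prec n^{-1/2}$. This proves (a).

For (c), take a maximally coupled reference sample, and let $u^\circ$ be its crossing speed. To form $z$, center its component orthogonal to $\mathrm{span}(\nu,r)$ and resample the remaining component.

For (b), write $\mathbb E^\circ$ for the reference law and $\mathbb E'$ for (3). Gaussian integration by parts gives
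$$\mathbb E^\circ[(q\cdot x)x]=\mathbb E^\circ[q\cdot x]\,\bar\mu+\frac1nP_\nu^\perp\Big(q+\frac{\mathbb E'[(q\cdot x)\mathbf 1\{x\cdot r>0\}]}{\mathbb E'(x\cdot r)_+}\,r\Big).$$
The first coefficient is $O(1/t)$ and the ratio is $O(1)$. Passing to the true law adds the error $e$. ∎

Write $u_l=x_l\cdot r(t_l-)$, and let $u_l^\circ,z_l$ be the variables coupled to the $l$-th arrival. The same argument shows that the arrival rate is

$$\Lambda(t)=(1+O_\prec(\varepsilon))\sum_{j\notin F,\pm}\frac{f_{j,\pm}(1)\,\mathbb E[(x\cdot r)_+\mid x\cdot\nu=1]}{\mathbb P(x\in\mathcal K_t)},\tag{4}$$

where $x\sim\mathsf N(\pm\mu_j,I/n)$ and $f_{j,\pm}$ is the density of $x\cdot\nu$.

Since $y\cdot r=\|r\|^2$, we have $\|\nu\|^2=nt^2(1+O(pu^2))$. Therefore
$$\Lambda(t)=d\exp\Big(-\frac{1+O(pu^2)}{2t^2}+O(1/t)\Big).$$
Changing time to a unit-rate Poisson process shows that w.h.p. (T2) does not cause the stop. It also gives the first estimate below, uniformly in $l$. The other two follow from it and Lemma A.2(c):

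$$t_l^{-2}=(2+o(1))\log\frac dl,\qquad\sum_l\frac1{nt_l^2}\le Cpu^2,\qquad\sum_l(u_l^\circ-u)^2=o(mu^2).\tag{5}$$

An interval of length $S\ge1/d$ contains $O_\prec(dS)$ arrivals w.o.p. After $t_{m_1}$, we have $\Lambda=d^{1-o(1)}$, so the gaps between arrivals are $O_\prec(1/d)$.

Define the diffusion coefficient by $\kappa(t)^2=\Lambda(t)\,\mathbb E[(u^\circ)^2]/(n\rho^3)$.

**Lemma A.3.** *Fix $s\le t\le s+S$. On the event $s\ge t_{m_1}$ and (5), w.o.p. $1\prec\kappa(s)\prec1$ and $\kappa(t)/\kappa(s)=1+O_\prec(\sqrt S+\eta)$.*

*Proof.* Up to the factor $n\rho^3$, $\kappa^2$ is (4) with $(x\cdot r)_+^3$ in place of $(x\cdot r)_+$. Every summand is $d^{\pm o(1)}$.

Each numerator is $d^{o(1)}$-Lipschitz in $\nu/\sqrt n$, $r/\sqrt n$, $\mu_j\cdot\nu$ and $\mu_j\cdot r$. The function $h\mapsto\mathbb P(x\in h\mathcal K_t)$ is log-concave and exceeds $1/2$ at $h=1/2$. So a small uniform perturbation of the path $x\cdot\nu(\cdot)$ changes each denominator by at most a constant times its size.

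By Lemma A.1, we may therefore replace $\mu_j$ by the time-independent vector $w_j^*\xi/(\sigma^2n)$, at relative cost $O_\prec(n^{-1/2})$. Between $s$ and $t$, only $O_\prec(1+dS)$ summands disappear. Each arrival raises $\|P_Fy\|^2$ by $O_\prec(1)$, so $\|r(t)-r(s)\|\prec(\sqrt S+\eta)\sqrt n$. Finally, $\|\nu(t)-\nu(s)\|\le2S\sqrt n$. ∎

## B NOISE AND FEEDBACK

### B.1 Freezing the Active Set

Fix a time $t_0$. It is either $0$ or a point of a deterministic grid with at most $d$ points. Let $O\subset B(t_0)$ be the set of arrived coordinates that are inactive at $t_0$, and put $A(t)=F(t)\setminus O$. Define

$$b_i=\begin{cases}i\text{-th row of }X_A^+,&i\in A,\\ P_A^\perp x_i/\rho,&i\in O,\end{cases}\qquad\qquad\zeta_i=\begin{cases}g_i,&i\in A,\\ w_i,&i\in O.\end{cases}$$

The matrix with rows $b_i$ has norm at most $C$. The vector $\zeta$ is supported on the coordinates that have exited or re-entered since $t_0$, and $|\zeta_i|\le|U_i|$.

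The equations $w_O=\zeta_O$ and $X_A^\top(y-Xw)=\zeta_A$ determine $w$ linearly from $(y,\zeta)$. Hence

$$U(t)=U^{\rm fr}(t)+E(t)\zeta(t),\qquad U_i^{\rm fr}=b_i\cdot y,\tag{6}$$

where $E$ maps $\zeta$ to $U$ when $y=0$. If $v$ is supported in $O$ and $i\notin\operatorname{supp}v$, then

$$(Ev)_i=-b_i\cdot Xv.\tag{7}$$

For $t_0=0$, we have $U^{\rm fr}=\hat w:=X_F^+y$, $\zeta=g$, and $E=\rho^{-1}I-(X_F^\top X_F)^{-1}$.

Hold any pair $(y,\zeta)$ fixed, let $h$ be its residual, and add a column $x$ to $A$. The new coefficient is $\omega=x\cdot h/\|P_A^\perp x\|^2$. The old coordinates change by

$$\Delta U_i=-\omega\,b_i\cdot x+O\big((|x_i\cdot h|+|\omega\,b_i\cdot x|)/n\big).\tag{8}$$

The last term comes from the change in $\rho$.

Define $G_i=-\sum_l u_l^\circ\,b_i\cdot z_l/\rho$. The sum runs over arrivals after $\max(t_0,t_i)$, with $b_i$ and $\rho$ evaluated just before each arrival.

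**Lemma B.1.** *W.o.p., the following hold for all $t_0\le s<t<T$ and all $I\subset F(t)$. Here $K$ is the number of arrivals in $(s,t]$.*

*(a) After time $\max(t_0,t_i)$, the change in $U_i^{\rm fr}$ is $M_i+H_i$, where $|M_i(t)-M_i(s)|\prec\sqrt{K/n}$. The step of $H_i$ at time $t_l$ is*
$$\frac{b_i\cdot v_l}{nt_l^2}+O\Big(\frac{|U_i^{\rm fr}|\mathbf 1_{i\in O}}n\Big)+e_{l,i},\qquad v_l\in C\mathcal C_{t_l-},\quad\|e_l\|\prec\varepsilon n^{-1/2}.$$

*(b) For $s=t_0$,*
$$\sum_{i\in I}\sup_{[t_0,t]}|M_i-G_i|^2\prec\big(|I|(\eta^2K+1)+K\big)/n.$$

*(c)*
$$\big\|\big((E(t)-E(s))\zeta(s)\big)_I\big\|^2\prec\|\zeta(s)\|^2\Big(\frac{|I|K+K^2}{n^2}+\frac{|I\setminus F(s)|}n\Big).$$

*Proof.* (a) Apply (8) with $h=P_A^\perp y$. Split each step into its mean, given the past and $t_l$, and a martingale difference of size $O_\prec(n^{-1/2})$. Azuma's inequality bounds $M_i$. Replacing $\|P_A^\perp x\|^2$ by $1-|A|/n$ changes the mean vector by $O_\prec(1/n)$ in norm. Lemma A.2(b) then gives the drift, since $b_i\cdot h=U_i^{\rm fr}\mathbf 1_{i\in O}$.

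(b) We have $\|h-r\|\le C\|\zeta\|$. By (T4), it follows that $\omega=u_l/\rho+O_\prec(\eta)$. By Lemma A.2(c), a step of $M_i-G_i$ has conditional variance $O_\prec(\eta^2/n)$, plus a term from $b_i\cdot(x_l-z_l)$ whose sum over $i$ is $O_\prec(1/n)$. Apply Freedman's inequality to each coordinate, with a dyadic union bound over the variance.

(c) Apply (8) to the pair $(0,\zeta(s))$, whose residual has norm at most $C\|\zeta(s)\|$. By Lemma A.2(a), each step of an old coordinate is $O_\prec(\|\zeta(s)\|/n)$. The same bound holds for the norm of the conditional mean vector. Each new coordinate starts at $O_\prec(\|\zeta(s)\|/\sqrt n)$. Use Azuma's inequality and a union bound over the at most $d^2$ jump times $s$. ∎

### B.2 Sparse Feedback Is Small

Put $\Gamma=\sup_{t<T}\|g(t)\|$. For $v\in\mathcal C_t$,

$$X_F^+v\ \text{ is an absolutely convex combination of }\ \hat w(t)-w_F^*\ \text{ and }\ \hat w(t)-w(s),\ s\le t.\tag{9}$$

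Moreover, $\|w(s)-\hat w(s)\|\le2\Gamma$. Apply Lemma B.1(a) with $t_0=0$. By (5), the drift coefficients sum to $o(1)$, so the terms in $\hat w_I$ can be absorbed. For every $I$ this gives

$$\sup_t\|\hat w_I(t)\|\le d^{o(1)}\big(\sqrt{|I|}+\varepsilon\sqrt d\big)+o(1)\Gamma.\tag{10}$$

Call a set *sparse* if it has at most $d^{1-a/3}$ elements.

**Lemma B.2.** *W.h.p., $\|E(t)_{II}\|\le\eta$ for every $t_0\le t<T$ and every sparse $I\subset F(t)$. The Gram matrix of $(\sqrt\rho\,b_i)_{i\in I}$ is within $\eta$ of the identity.*

*Proof.* First take $t_0=0$. Fix a unit vector $f\in\mathbb R^m$ with at most $k=2d^{1-a/3}$ nonzero entries. Put $q_l=(X_{[l]}^+)^\top f_{[l]}$ and $\rho_l=1-l/n$. The block inversion formula and Lemma A.2(a) give
$$\rho_l\|q_l\|^2-\rho_{l-1}\|q_{l-1}\|^2=(1+O_\prec(n^{-1/2}))(f_l-q_{l-1}\cdot x_l)^2-\frac{\|q_{l-1}\|^2}n.$$

By (9), (10) and (T4), $|q_{l-1}\cdot v|\prec\sqrt k$ for $v\in\mathcal C_{t_l-}$. Lemma A.2(b) therefore gives
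$$\mathbb E(q_{l-1}\cdot x_l)^2=\frac1n\Big(\|q_{l-1}\|^2+O_\prec\big(\sqrt{k/n}\big)\Big).$$
Also $\sum_l|f_l|\,|\mathbb E\,q_{l-1}\cdot x_l|\prec\sqrt{k/n}$.

By Bernstein's inequality, the centered sums are $O_\prec(\sqrt{k/n})$, except with probability $e^{-k\log^2d}$. A union bound over supports and nets gives
$$\rho_l\|q_l\|^2=\|f_{[l]}\|^2+O_\prec(d^{-a/6})$$
for all such $f$. Thus the principal submatrices of $\rho^{-1}I-(X_F^\top X_F)^{-1}$ of order at most $k$ have norm $o(\eta)$.

For general $t_0$, take $y=0$ and $\zeta$ supported on $I$. We still have $U=(\rho^{-1}I-(X_F^\top X_F)^{-1})g$, where $g_A=\zeta_A$ and $g_O=\rho(U_O-\zeta_O)$. Hence
$$\|U_{I\cup O}\|\le o(\eta)(\|\zeta\|+\|U_O\|),$$
which bounds $E_{II}$. The Gram matrix of the $\sqrt\rho\,b_i$ is block diagonal, with blocks $I-\rho E_{AA}$ and $I-E_{OO}$. ∎

### B.3 Two Variation Inequalities

For a scalar step function $f$, let $V(f)^2$ be the supremum of $\sum_q|f(s_q)-f(s_{q-1})|^2$ over partitions of the time interval considered.

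**Lemma B.3.** *(a) Let $f$ be a vector-valued step function with at most $d^2$ jumps. If $V(f_i)$ is measured from a time $\tau_i$ onward, then*
$$\sum_iV(f_i)^2\le C\log^2d\ \sup_{(s_q)}\sum_q\sum_{i:\,\tau_i\le s_{q-1}}|f_i(s_q)-f_i(s_{q-1})|^2.$$

*(b) On any interval, $V(w_i)+V(g_i)\le C(V(U_i)+\sup|U_i|)$.*

*Proof.* Part (a) is the Rademacher–Menshov argument. Split each interval of jump indices into $O(\log d)$ dyadic intervals and apply Cauchy–Schwarz. Then sum over the $O(\log d)$ dyadic partitions.

For (b), consider one interval of a partition. If the activity of $i$ does not change there, then $|\Delta w_i|\le|\Delta U_i|$. If the interval contains an exit, then $U_i$ changes sign, so $|\Delta w_i|$ is at most twice the oscillation of $U_i$.

Otherwise the interval contains a single activation, and $|\Delta w_i|$ is at most the oscillation of $U_i$ since the preceding exit. These extended intervals have bounded overlap, and at most one activation has no preceding exit. This bounds $V(w_i)$. Finally, $g_i=\rho(U_i-w_i)$ with $\rho$ monotone. ∎

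## C THE FIRST EXITS

**Proposition C.1.** *W.h.p., either (T3) causes the stop, or $T=t_m$ and the following hold with $B=B(T-)$ and $G$ frozen at time $0$.*

*(a)* $\displaystyle|B|+\sup_t\|\hat w_B\|^2+\sum_{i\in B}\sup_tU_i^2\prec\varepsilon d.$

*(b) There are numbers $\chi_i$ with $\sum_{i\in B}\chi_i^2\prec\eta\varepsilon d$ such that, for $t_i\le s<t<T$,*
$$U_i(t)-U_i(s)=G_i(t)-G_i(s)+O_\prec(t-s+1/d)+O(\chi_i).$$

*(c) At least $\varepsilon d^{1-o(1)}$ coordinates exit during $[t_{m_1},t_{m-m_1}]$.*

*Proof.* **I. Bounding the feedback.** Let $I\supset B$ be sparse. By (6) and Lemma B.2,
$$\|g\|\le\|U_B\|\le\|\hat w_B\|+\eta\|g\|.$$
Together with (9), (10) and Lemma B.1(a), this gives
$$\Gamma^2+\sum_{i\in I}V(\hat w_i)^2\prec|I|+\varepsilon^2d.$$
Here variations are taken over $[0,T)$, including the jump at arrival.

An increment of $Eg$ over $(s,t]$ equals $E(t)\Delta g+(\Delta E)g(s)$. Bound the first term by Lemma B.2. For the second, a partition has at most $1/\eta$ intervals containing $\eta n$ arrivals or more. Use Lemma B.2 on those intervals and Lemma B.1(c) on the others. Lemma B.3 then yields
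$$\sum_{i\in I}V((Eg)_i)^2\prec\eta\sum_{i\in B}V(g_i)^2\prec\eta\sum_{i\in I}\big(V(\hat w_i)^2+V((Eg)_i)^2\big).$$
The last term can be absorbed. Set
$$\chi_i=V((Eg)_i)+\sup|M_i-G_i|+\sum_l|e_{l,i}|.$$
We obtain
$$\sum_{i\in I}V(U_i)^2\prec|I|+\varepsilon^2d,\qquad\sum_{i\in I}\chi_i^2\prec\eta|I|+\varepsilon^2d.\tag{11}$$

**II. Individual coordinates.** The steps of $G_i$ are conditionally Gaussian. By (2) and (5), their total variance is at most $(m-i+o(m))u^2/n$. W.h.p., $\sup|G_i|\le Cu$ and $u_i\le C\sqrt{\log d}$ for all $i$.

By (9), $|b_i\cdot v_l|\le C(1+\sup|\hat w_i|+\chi_i)$. Summing the drift gives $\sup|\hat w_i|\le C(\sqrt{\log d}+\chi_i)$, and hence the expansion in (b). Since $pu^2\sqrt{\log d}\to0$, we also get
$$U_i(t)=u_i/\rho(t_i)+G_i(t)+o(1)+O(\chi_i).\tag{12}$$

**III. Upper bound on exits.** By Lemma A.2(c), for $\lambda>0$,
$$\mathbb Ee^{-\lambda u_i}\le C\exp\Big(-(1-o(1))\lambda u+\frac{\lambda^2(i+o(m))u^2}{2n}\Big).$$
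Take $\lambda=1/(pu)$ and continue with the exponential supermartingale of $G_i$. The probability that (5) holds and $\inf_t(u_i+G_i(t))\le2$ is at most $Ce^{-(1-o(1))/2p}\prec\varepsilon$. By Markov's inequality, w.h.p. there are $O_\prec(\varepsilon d)$ such indices.

Let $B^+=\{i:\inf_{t_i\le t<T}U_i(t)\le1\}$, which contains $B$. By (11) and (12), every sparse $I$ with $B\subset I\subset B^+$ satisfies $|I|\prec\varepsilon d+\eta|I|$. Hence $|B^+|\prec\varepsilon d$. This proves (a) and (b).

It remains to exclude (T4) at time $T$ itself. At a jump, optimality gives
$$\|X\Delta w\|^2\le\Delta w\cdot X_{F(T)}^\top r(T-).$$
Thus $\|\Delta w\|^2+\|\Delta U\|^2\prec\varepsilon d$. A coordinate outside $B^+$ can exit only if $|\Delta w_i|\ge1$. So the sum in (T4) is still $O_\prec(\varepsilon d)$ at time $T$.

**IV. Lower bound on exits.** For $m_1\le i\le2m_1$, Lemma A.2(c) and (5) give $u_i=(1+o(1))u$, uniformly in $i$.

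Let $q_{i,l}$ be the orthonormal columns of $X_F(X_F^\top X_F)^{-1/2}$ just before $t_l$. They are within $o(1)$ of the $b_i$. The variables
$$Y_i=\sum_{i<l\le m-m_1}q_{i,l}\cdot z_l$$
are independent Gaussians of variance $(1-o(1))p$. If the process stops early, we complete these sums with independent Gaussians.

The martingale whose final value is $G_i(t_{m-m_1})+uY_i$ has conditionally Gaussian steps, with total variance $o(pu^2)$ by (5). It is therefore $o(u)$ for all these $i$.

Let $\iota\to0$ slowly. W.h.p., $\varepsilon d^{1-o(1)}$ of the $Y_i$ exceed $1+\iota$. Apply (11) to the union of $B$ and at most $\varepsilon d$ of these indices. By (12), all but $O_\prec(\eta\varepsilon d)$ of the chosen indices have $U_i(t_{m-m_1})<0$. Such a coordinate must have exited. ∎

## D THE CASCADE OF TIMESCALES

### D.1 Proof of Lemma 2

We use the following theorem of Goldman and Isozaki–Watanabe, stated as (3.2) in arXiv:1203.6554. If $Y$ is the integral of a standard Brownian motion, then
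$$\mathbb P(Y\le1\text{ on }[0,t])\sim c\,t^{-1/4}.\tag{13}$$

By scaling, take $h=1$. Reverse time by setting $\hat\beta(s)=\beta(t)-\beta(t-s)$ and $Y(s)=\int_0^s\hat\beta$. Then $\tilde U(t)=U_0+\hat\beta(t)$, and
$$\tilde D(t)=\max\Big\{D_0+Y(t)-t\tilde U(t),\ \max_{s\le t}\big(Y(s)-s\tilde U(t)\big)\Big\}.$$

**Upper bound.** The event requires $Y(s)\le1+s$ on $[0,t/2]$. This has probability at most $Ct^{-1/4}$. Indeed, with positive probability a path stays below $1$ until time $1$ and then has $Y\le0$ and $\hat\beta\le-1$; now use (13) and the Markov property. Given the path up to time $t/2$, the event $|\tilde U(t)|\le1$ has probability at most $Ct^{-1/2}$.

**Lower bound.** It suffices to have
$$Y\le1\text{ on }[0,t],\qquad Y(t)\le-8t^{3/2},\qquad\tilde U(t)\in[0,1].$$
Let $\Omega=\{Y\le1\text{ on }[0,t/2]\}$. The Harris inequality gives $\mathbb P(\Omega,\ Y(t/2)\le-t^{3/2})\ge ct^{-1/4}$. Splitting $\hat\beta(t/2)$ into dyadic increments gives
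$$\mathbb E[|\hat\beta(t/2)|;\Omega]\le C\sum_{k\ge1}(2^{-k}t)^{-1/4}(2^{-k}t)^{1/2}\le Ct^{1/4}.$$
So we may also require $|\hat\beta(t/2)|\le C'\sqrt t$, at the cost of a constant factor.

From such a state, the endpoint condition has probability at least $ct^{-1/2}$. The Brownian bridge then meets the other two conditions with probability at least $c$, by scaling and compactness. ∎

### D.2 Feedback from Disjoint Sources Is Delocalized

For any set $A$, let $b_i^A$ be the $i$-th row of $X_A^+$ if $i\in A$, and $P_A^\perp x_i$ otherwise.

**Lemma D.1.** *W.h.p., the following holds simultaneously for all nonzero vectors $v_1,\dots,v_Q$ with disjoint supports and all sets $A_1,\dots,A_Q$ of size at most $m$. Put $\Sigma_q=\bigcup_{q'\ge q}\operatorname{supp}v_{q'}$. If $A_q\cap\Sigma_q=\emptyset$ for all $q$, then*
$$\sum_q\sum_{i\notin\Sigma_q}\Big(\frac{|b_i^{A_q}\cdot Xv_q|}{\|v_q\|}-\frac{\log d}{\sqrt n}\Big)_+^2\prec1+\frac Hd,\qquad H=\sum_{q<Q}|A_q\triangle A_{q+1}|.$$

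*Proof.* Use the original column labels, and fix the sets and unit vectors. Condition on the columns outside $\Sigma_q$. They determine the rows $b_i^{A_q}$ in question and all earlier terms of the sum, while $Xv_q\sim\mathsf N(0,I/n)$.

Replace the matrix of rows by zero if its norm exceeds $C$. This changes nothing on the event of Appendix A.1. The square root of the $q$-th term is then a $C$-Lipschitz function of $Xv_q$ with median zero. So the conditional mean of $\exp(cn\times q\text{-th term})$ is at most $2$. The whole sum therefore exceeds $s$ with probability at most $2^de^{-cns}$.

For given $H$, there are at most $\exp(C(d+H)\log d)$ choices of sets, supports, and points in $d^{-2}$-nets. A union bound and the Lipschitz property finish the proof. ∎

### D.3 Windows

Put
$$R=\lfloor\eta^{-1/300}\rfloor,\qquad S_k=R^{-10-k},\qquad N_k=R^{3-3k/4}\varepsilon d,\qquad0\le k\le k_*,$$
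where $k_*$ is the last index with $S_k\ge R^{20}/d$. The number $k_*$ is bounded in terms of $a$.

A *level-$k$ window* is an interval $W=(t_0,t_0+S_k]$ with $t_0\in S_{k_*}\mathbb Z$ and $t_0\ge t_{m_1}$. In $W$, we use $G$ frozen at $0$ if $k<120$, and $G$ frozen at $t_0$ otherwise. Write $S=S_k$ and $\kappa=\kappa(t_0)$.

**Lemma D.2.** *Let $I\subset F(t_0)$ be sparse and $\mathcal F_{t_0}$-measurable. There are Brownian motions $(\beta_i)_{i\in I}$, independent of each other and of $\mathcal F_{t_0}$, with the following property. On the preceding high-probability events, w.o.p.,*
$$\sup_{t\in W,\,t<T}|G_i(t)-G_i(t_0)-\kappa\beta_i(t-t_0)|\prec R^{-5/2}\sqrt S\qquad(i\in I).$$

*Proof.* Before each arrival, orthonormalize $(\sqrt\rho\,b_i)_{i\in I}$ symmetrically to obtain vectors $q_{i,l}$. By Lemma B.2, each vector moves by $O(\eta)$. The resulting change in $G_i$ is $O_\prec(\eta\sqrt S)$.

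Given the past and $u_l^\circ$, the variables $q_{i,l}\cdot z_l$ are i.i.d. $\mathsf N(0,1/n)$. Filling in Brownian bridges represents the modified sums as independent Brownian motions, read at the common clock $\sum_l(u_l^\circ)^2/(n\rho^3)$.

By Fubini's theorem, Lemma A.3 holds outside a set of times of measure $d^{-10}$. Freedman's inequality then shows that the clock equals
$$\kappa^2(t-t_0)+O_\prec\big(S(\sqrt S+\eta+(dS)^{-1/2})\big)=\kappa^2(t-t_0)+O_\prec(R^{-5}S).$$
Conclude with the Brownian modulus of continuity. ∎

In a window $W$, the *state* of coordinate $i$ is
$$\Big(\frac{1-|\theta_i|}{\kappa\rho(t_0)},\ \frac{\operatorname{sign}(\theta_i)\,U_i}\kappa\Big).$$
We use three more definitions.

- $J(W)$ is the set of coordinates that exit or re-enter in $W$.
- The *tagged* set $\mathcal T(W)$ consists of the coordinates that exit in $(t_0-S,t_0]$ and have state in $\mathrm{Box}(S)$ at $t_0$. It is sparse and $\mathcal F_{t_0}$-measurable.
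- A coordinate $i\in F(t_0)$ is *faithful* if
$$\sup_{t\in W}|U_i(t)-U_i(t_0)-G_i(t)+G_i(t_0)|\le R^{-2}\sqrt S.$$

Suppose a faithful coordinate is tagged or exits in $W$. Then $|U_i|\prec\sqrt S$ throughout $W$, so it stays near one wall. The equation $\dot\theta_i=\rho U_i-\rho w_i$ is a Skorokhod reflection problem at that wall, and $\rho/\rho(t_0)=1+O_\prec(S)$.

The reflection map is Lipschitz in the supremum norm. The coordinate therefore follows (1), started from its state at $t_0$, with errors
$$O_\prec(R^{-2}S^{1/2})\ \text{ in }\tilde U,\qquad O_\prec(R^{-2}S^{3/2})\ \text{ in }\tilde D\text{ and }\tilde L.\tag{14}$$
At the next scale $s=S/R$, these errors are $o(s^{1/2})$ and $o(s^{3/2})$.

Call a level-$k$ window *good* if it has the following properties. The factors $d^{o(1)}$ may depend on $k$.

- **(G1)** $|J(W)|+|\mathcal T(W)|\prec N_k$.
- **(G2)** $|\mathcal T(W)|\succ R^{-14}N_k$.
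- **(G3)** At most $O_\prec(R^{-k}\varepsilon d)$ elements of $B$ arrive in $W$.
- **(G4)** Among the coordinates of $F(t_0)$ that are tagged or exit in $W$, all but $O_\prec(R^{-16}N_k)$ are faithful.
- **(G5)** $\sum_{i\text{ exits in }W}\sup_WU_i^2\prec N_kS_k$.

Each window splits into $R$ *children* at the next level.

**Proposition D.3.** *W.h.p., unless (T3) causes the stop, there is a level-$0$ window $W_0\subset[0,T)$ with the following property. For every $k\le k_*$, at least a fraction $3^{-k}$ of its level-$k$ descendants are good and have only good ancestors.*

### D.4 Proof of Proposition D.3

**I. The root.** Since $T<1$, Proposition C.1(c) provides a grid interval of length $S_1$ in which $\succ\varepsilon dS_1=R^{-14}N_0$ coordinates exit. Let $W_0$ start at its right endpoint. As $t_m-t_{m-m_1}\succ1$, the window ends before $T$.

By Proposition C.1(b), all but $O_\prec(\eta\varepsilon d/S_1)$ of these coordinates have $|U_i|\prec\sqrt{S_1}$ from their exit until $W_0$ starts. They are therefore tagged, which gives (G2). Properties (G1) and (G3) follow from $|B|\prec\varepsilon d$.

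**II. Passing (G1)–(G3) to children.** Let $W$ be good at level $k$, and put $s=S/R$. Property (G3) passes to all but an $o(1)$ fraction of the children, by Markov's inequality.

For (G1), apply Lemma D.2 to single coordinates. If a faithful coordinate exits in a child, then by (14) its model (1) lies in $\mathrm{Box}(d^{o(1)}s)$ at the end of that child. By Lemma 2, the expected number of such endpoints from any starting state is
$$O_\prec\Big(\sum_{q\le R}q^{-3/4}\Big)=O_\prec(R^{1/4}).$$
The Markov property gives a geometric tail, so the same bound holds w.o.p. for every coordinate.

Exits and re-entries alternate. Each unfaithful or newly arrived coordinate contributes to at most $R$ children. Hence
$$\sum_{W'\text{ child}}|J(W')|\prec R^{1/4}N_k+R\big(R^{-16}N_k+R^{-k}\varepsilon d\big)\prec RN_{k+1}.$$
The tagged set of a child is contained in the set $J$ of the preceding child. Markov's inequality gives (G1) for all but an $o(1)$ fraction of the children.

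For (G2), apply Lemma D.2 to $\mathcal T(W)$. Fix a child that starts at time $t_0+t$ with $t\ge S/2$. Say that a model *succeeds* if it lies in $\mathrm{Box}(s)$ at time $t-s$, and then does the following in order before time $t$:

1. $\tilde L$ grows by $s^{3/2}$;
2. $\tilde D$ exceeds $s^{3/2}$;
3. $\tilde L$ grows by $s^{3/2}$ again.

We also require it to lie in $\mathrm{Box}(s/2)$ at time $t$.

By Lemma 2, scaling, and the full support of Wiener measure, each model succeeds with probability at least $cR^{-3/4}$. The models are conditionally independent, and $R^{-15}N_k\ge d^{1/8}$. So w.o.p. at least $cR^{-3/4}|\mathcal T(W)|$ of them succeed.

By (G4), almost all the successful coordinates are faithful. By (14), each of those is active, leaves the wall to a depth $\succ s^{3/2}$, re-enters, and is tagged in the child. This gives (G2) for every child in the second half of $W$.

**III. Properties (G4) and (G5) for $k<120$.** Suppose (G1) holds. By Proposition C.1(b), the number of unfaithful coordinates in $B$ is
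$$O_\prec(R^4\eta\varepsilon d/S_k)=O_\prec(R^{-16}N_k).$$
Since $U_i$ changes sign at an exit, the sum in (G5) is $O_\prec(N_kS_k+\eta\varepsilon d)=O_\prec(N_kS_k)$.

**IV. Properties (G4) and (G5) for $k\ge120$.** Consider windows $W=W_k$ that satisfy (G1), lie in the second half of their parent, and have good ancestors $W_0\supset\dots\supset W_{k-1}$. Put $I=J(W)\cup\mathcal T(W)\subset B$.

Assign to each $i\in J(W)$ a *class*: the largest $j$ such that $i$ exits in $W_j$, or $-1$ if there is none. If $j<k$, then $i$ changes activity exactly once in $W_{j+1}$, by a re-entry.

Call $i$ *fast* if its class is at most $k-120$, and in that case let $\tau_i$ be its re-entry time. For the other $i\in I$, put $\tau_i=\max(t_0,t_i)$. Let $V_i$ be the variation $V(U_i)$ from $\tau_i$ to the end of $W$. Decompose
$$\zeta=\zeta'+\sum_{j\le k-120}\zeta^j,\qquad\zeta_i^j(t)=w_i(\tau_i)\,\mathbf 1\{i\text{ has class }j,\ t\ge\tau_i\}.$$

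*The remainder $\zeta'$.* For fast $i$, we have $V(\zeta_i')\le V_i$. For the other coordinates, use Lemma B.3(b). In class $k$, we have $\sup_W|U_i|\le V_i$. For classes $k-120<j<k$, use (G5) in $W_j$ and $N_jS_j\le R^{210}N_kS$. Thus
$$\sum_iV(\zeta_i')^2\prec\sum_{i\in I}V_i^2+R^{210}N_kS.\tag{15}$$

*The fast parts.* Let $Q_j(W)$ be the sum of $w_i(\tau_i)^2$ over class $j$. Set $N_{-1}=R^9\varepsilon d$ and $S_{-1}=R^{-9}$. Then
$$\sum_{W\subset W_{j+1}}Q_j(W)\prec N_jS_j.\tag{16}$$
This follows from (G5) for $j\ge0$, and from Proposition C.1(a) for $j=-1$.

For a partition $(s_q)$ of $W$, put $I_q=\{i\in I:\tau_i\le s_{q-1}\}$ and $v_q=\zeta^j(s_q)-\zeta^j(s_{q-1})$. Define
$$Z_j(W)=\max_{(s_q)}\sum_q\sum_{i\in I_q}\Big(|b_i^{A(s_q)}\cdot Xv_q|-\frac{\log d}{\sqrt n}\|v_q\|\Big)_+^2.$$

Fix $W_{j+1}$. Take a maximizing partition in each window under consideration, and list all the nonzero $v_q$ in time order. We check the hypotheses of Lemma D.1.

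- The supports are disjoint, because a class-$j$ coordinate changes activity only once in $W_{j+1}$.
- Until that change, the coordinate is inactive. So $A(s_q)$ avoids the current and later supports.
- The set $I_q$ avoids them too. For members of $J(W)$, this follows from the single change of activity and the definition of $\tau_i$. Tagged coordinates exit in $W_{k-1}\subset W_{j+1}$, so they never have class $j$ there.

Arrivals contribute at most $d$ to $H$. Between two consecutive windows in the list, all other changes of $A$ lie in the set $J$ of their smallest common ancestor. Each ancestor plays this role at most $R$ times. Therefore
$$H\prec d+\sum_{l=j+1}^{k-1}R^{l-j}N_l\prec d+R^{k-j-1}N_{k-1}.$$
Since $\|v_q\|^2\le Q_j(W)$, Lemma D.1 gives
$$\sum_{W\subset W_{j+1}}\frac{Z_j(W)}{Q_j(W)}\prec1+\frac{R^{k-j-1}N_{k-1}}d,\tag{17}$$
with $0/0=0$.

There are $R^{k-j-1}$ level-$k$ descendants of $W_{j+1}$. Apply Markov's inequality to (16) and (17), and use $N_j\le R^{6+3(k-j)/4}N_k$. After discarding an $o(1)$ fraction of the level-$k$ descendants of $W_0$, every fast class satisfies
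$$Q_j(W)\prec RN_jS\le R^{10}\varepsilon dS,$$
$$Z_j(W)\prec N_kS\big(R^{8-(k-j)/4}+R^{11}\varepsilon\big)\prec R^{-20}N_kS.\tag{18}$$

*Combining the bounds.* On an interval of any partition,
$$\Delta(E\zeta)=E(s_q)\Delta\zeta'+\sum_jE(s_q)\Delta\zeta^j+(\Delta E)\zeta(s_{q-1}).$$
Restrict to the rows $I_q$ and sum the squared norms over $q$.

- By Lemma B.2, the first term contributes at most $\eta^2$ times the bound (15).
- By (7) and (18), the second contributes $O_\prec\big(\sum_j(|I|Q_j/n+Z_j)\big)=O_\prec(R^{-20}N_kS)$.
- By Lemma B.1(c) and $\|\zeta\|^2\prec\varepsilon d$, the third contributes $O_\prec(\varepsilon N_kS+\varepsilon dS^2)=O_\prec(R^{-20}N_kS)$.

With variations measured from $\tau_i$, Lemma B.3(a) now gives
$$\sum_{i\in I}V((E\zeta)_i)^2\prec\eta^2\sum_{i\in I}V_i^2+R^{-20}N_kS.\tag{19}$$

Next consider $U^{\rm fr}$. Since $O\subset B$, the definition of $b_i$ gives $\|(b_i\cdot v)_{i\in B\cap F}\|\le C\|(X_F^+v)_B\|$. For $v\in\mathcal C_t$, this is $O_\prec(\sqrt{\varepsilon d})$, by (9) and Proposition C.1(a). By (6), the same bound holds for $\|U_O^{\rm fr}\|$.

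So the squared total variations of the drifts $H_i$ in $W$, summed over $i\in I$, are $O_\prec(\varepsilon dS^2)=O_\prec(R^{-20}N_kS)$. Also $V(M_i)^2\prec S$. With (6) and (19), we conclude that $\sum_{i\in I}V_i^2\prec N_kS$. This proves (G5).

Substitute this bound into (19) and use Lemma B.1(b). Summing over the coordinates of $I\cap F(t_0)$ that are not fast, we obtain
$$\sum_i\sup_{t\in W}|U_i(t)-U_i(t_0)-G_i(t)|^2\prec R^{-20}N_kS.$$
Tagged and exiting coordinates are not fast, so (G4) follows.

At each level we keep the second half of the children, except for an $o(1)$ fraction of all descendants. The number of levels is bounded, so the proposition follows. ∎

### D.5 Proof of Theorem 1

It remains to prove part 3 when (T3) does not cause the stop. Proposition D.3 gives at least $cS_0/S_{k_*}$ good windows at the last level. By Step II, the interval preceding each of them contains $\succ R^{-14}N_{k_*}$ complete excursions from a wall. These intervals are disjoint, and $S_{k_*}<R^{21}/d$. So the total number of these excursions is at least

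$$d^{-o(1)}R^{-14}N_{k_*}\frac{S_0}{S_{k_*}}\ \ge\ d^{-o(1)}R^{-19}\varepsilon d^{5/4}\ \ge\ d^{5/4-2a}.$$

Each excursion has depth $\succ S_{k_*}^{3/2}$ and speed $\prec\sqrt{RS_{k_*}}$. It therefore lasts $\succ R^{19}/d$, and so contains an arrival. We show that a.s. no other coordinate hits a wall at the moment such an excursion ends.

Let coordinate $i$ return to the wall at time $t$. Almost surely $t$ is not an arrival time. Let $t_l<t$ be the last arrival, so that $i$ is inactive on $[t_l,t)$.

Given the past and $t_l$, the direction $\hat x=x_l/\|x_l\|$ has a density on the sphere. Its inner products with $y,x_1,\dots,x_{l-1}$ therefore have a joint density. Condition on all of them except $\hat x\cdot x_i$.

Coordinate $l$ cannot reach the opposite wall before the next arrival, because the gap is $O_\prec(1/d)$ and its speed is $O(\sqrt n)$. Consider the process from time $t_l$ on the revealed columns, with coordinate $i$ and that wall deleted. It agrees with the true process on $[t_l,t)$.

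In this auxiliary process, neither the finitely many jump times, nor the old coefficients, nor the coefficient $\|x_l\|w_l$ depend on $\hat x\cdot x_i$. At any of its jump times $t'>t_l$, the value $\theta_i(t')$ is an affine function of $\hat x\cdot x_i$, with slope
$$-\int_{t_l}^{t'}\|x_l\|\,w_l(s)\,ds\neq0.$$
Thus $\theta_i(t')=\pm1$ with probability zero.

Each counted excursion therefore ends at its own jump, and its coordinate re-enters at that jump. This proves part 3. Since $a>0$ is arbitrary and there are only $d$ coordinates, the final assertions of the theorem follow. ∎
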